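# Sums of per-variate scores are near-optimal for changepoint detection in independent data streams of any type

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multivariate changepoint methods such as SUBSET add up one statistic per variate, which lets them handle continuous, count and categorical series together. Such sums have been shown to be optimal only model by model, mainly for Gaussian means. We prove that a suitably chosen sum is near-optimal in every dominated model with independent variates and independent stationary segments. The variates may follow different models, with arbitrary nuisance parameters and any measure of the size of a change. The scores solve a convex programme, whose value gives the logarithm of the minimax testing error up to constants, after an arbitrarily small relaxation of the alternative. Scanning these sums gives a multiple changepoint procedure with simultaneous error control. For temporally independent data in polynomial dimension, at a polynomially small error level, it matches every procedure with the same error control up to a constant factor in spacing and interval length. The comparison holds simultaneously for all size profiles on a logarithmic grid, with a small slack in the numbers of variates. We also give a model in which penalised likelihood is polynomially suboptimal for every penalty.

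## 1 Introduction

When many series are observed together, a change may affect a handful of them or nearly all. The usual response is to compute a statistic for each series, transform it, and add; see, for example, Xie and Siegmund (2013) and Cho and Fryzlewicz (2015). For Gaussian means, the smallest detectable signal is known for one change (Enikeeva and Harchaoui, 2019; Liu et al., 2021) and for several (Pilliat et al., 2023; Moen et al., 2024). Other settings have been treated one at a time, such as heavy tails (Li et al., 2023) and rank-based detection (Zhao and Feng, 2026).

Our starting point is the SUBSET method of Tickle et al. (2021), built for over-dispersed counts of terrorist incidents. Its authors stress that a sum of per-variate likelihood ratios can be formed for any mixture of data types. Their theory, however, concerns a single change in Gaussian mean. This leaves two questions. Outside that model, is anything lost by reducing each variate to a number and adding? And what should be added?

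We answer both without restricting the models, provided the variates are independent.

- For testing at a given location, additive statistics are nearly as good as arbitrary ones. Theorem 3.1 shows this with explicit constants. Theorem 3.2 gives a dimension-free version, which implies that they attain the sharp detection boundary for sparse and dense changes alike.
- The right scores come from a convex programme. Penalised likelihood can be polynomially worse, whatever its penalty (Proposition 3.3).
- One scan of additive statistics detects multiple changes, locates them, and bounds from below the number of variates affected (Theorem 3.4). Theorem 3.5 compares it with every other valid procedure. The loss is a constant factor under temporal independence and polynomial growth conditions.

The negative binomial model with unknown dispersions is covered, as is any mixture of it with continuous and categorical series.

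## 2 Background

Our method of proof belongs to a long line of duality arguments. Le Cam (1986) and Birgé (1984) showed that sums of scores are near-optimal when both hypotheses are products of convex sets. Goldenshluger et al. (2015) construct such tests by convex optimisation in particular observation schemes. A change in an unknown subset is not a product hypothesis: each variate separately may be unchanged. Ingster and Suslina (2003) handle such alternatives in Gaussian models through extremal problems over product priors.

The closest general result known to us is due to Polyanskiy and Wu (2019). Under technical conditions, they show that sums of scores estimate additive functionals at the optimal rate when all coordinates share one model. We treat testing, allow a different model for each variate, and cover all error levels. The main task is to convert a prior that satisfies the alternative on average into one that actually satisfies it. One of our two solutions uses permanents, which also appear in the study of permutation mixtures by Han and Niles-Weed (2024).

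We observe $y_{i,t}$ for $i=1,\dots,d$ and $t=1,\dots,n$, with $n\ge2$. For each $i$ we are given a family $\mathcal F_i$ of laws of stationary sequences. We assume that it is *dominated*: for each length, its marginals have densities with respect to a common $\sigma$-finite measure.

Each variate has its own change times, where a change at $\tau$ separates times $\tau$ and $\tau+1$. On each resulting segment the variate follows a member of $\mathcal F_i$. All segments of all variates are independent, and consecutive segments are permitted to have the same law. A choice of change times and segment laws is a *configuration*. The model is *temporally independent* if every member of every $\mathcal F_i$ is i.i.d.

The *size* of a change from $f$ to $g$ in variate $i$ is $\Delta_i(f,g)\in[0,\infty)$. This can be any function with $\Delta_i(f,f)=0$. The changepoints $\tau_1<\dots<\tau_m$ are the change times of all variates together. With $\tau_0=0$ and $\tau_{m+1}=n$, the *spacing* of $\tau_j$ is $h_j=\min(\tau_j-\tau_{j-1},\tau_{j+1}-\tau_j)$.

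## 3 Additive Statistics

### 3.1 Testing for a Single Changepoint

Consider a window of times $1,\dots,2h$ and an integer radius $1\le r\le h$. Write $X_i$ for the data of variate $i$ in the window.

The null hypothesis $\mathcal H(k)$ says that at most $k$ variates have a change time in the open interval $(h-r,h+r)$. Changes elsewhere are unrestricted. Thus $r=h$, $k=0$ is plain detection. Rejecting with a smaller $r$ locates the change, and rejecting with a larger $k$ shows that it is widespread.

An alternative $\mathcal A$ is a non-empty set of configurations whose only possible change time is $h$. Write $\Delta_i$ for the size in variate $i$, which is zero if that variate does not change. We use two kinds of alternative.

**Type classes.** Suppose sizes take values in $\{0,\dots,M\}$. In $\mathcal A(N)$, exactly $N_l$ variates have size $l$, for each $l$.

**Monotone classes.** Let $s\ge1$ be an integer and $\mathcal W$ a set of non-decreasing functions $w:[0,\infty)\to[0,1]$ with $w(0)=0$. In $\mathcal A(s,\mathcal W)$, at most $s$ variates change and
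$$
\sum_{i=1}^d w(\Delta_i)\ge1\quad\text{for every }w\in\mathcal W .
$$
The relaxed class $\mathcal A_\epsilon(s,\mathcal W)$ has $1-\epsilon$ on the right instead.

The single function $w(x)=\min(x/\rho,1)$ gives the familiar class of $s$-sparse changes with $\sum_i\Delta_i\ge\rho$. Its relaxation replaces $\rho$ by $(1-\epsilon)\rho$.

Our benchmark is the minimax error over all randomised tests $\psi$,
$$
\mathcal R_{h,r}(k,\mathcal A)=\inf_\psi\max\Big\{\sup_{\mathcal H(k)}\mathbb E\psi,\ \sup_{\mathcal A}\mathbb E(1-\psi)\Big\}.
$$
A test is *additive* if it rejects when $\sum_i\phi_i(X_i)>\beta$, for bounded measurable *scores* $\phi_i$ and a constant $\beta$.

To choose the scores, let $\mathcal P_i$ contain all configurations of variate $i$ in the window, and $\mathcal Q_i$ those with no change time other than $h$. We use the same symbol for a configuration and its law.

Finitely supported priors $\nu_i$ on $\mathcal P_i$ and $\pi_i$ on $\mathcal Q_i$ are *feasible* if they satisfy, in expectation, the constraints defining $\mathcal H(k)$ and $\mathcal A$ respectively. For a monotone class, for instance, we require $\sum_i\pi_i(\text{change})\le s$ and $\sum_i\mathbb E_{\pi_i}w(\Delta_i)\ge1$ for all $w\in\mathcal W$. Put
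$$
F(\phi;\nu,\pi)=\sum_{i=1}^d\Big\{\mathbb E_{P\sim\nu_i}\log\mathbb E_Pe^{\phi_i}+\mathbb E_{Q\sim\pi_i}\log\mathbb E_Qe^{-\phi_i}\Big\},
$$
and define the *additive information*
$$
I=I_{h,r}(k,\mathcal A)=-\tfrac12\inf_\phi\ \sup_{(\nu,\pi)\text{ feasible}}F(\phi;\nu,\pi)\ \in[0,\infty]. \tag{1}
$$
This is a convex programme, and all its integrals involve one variate at a time.

Suppose scores achieve $\sup F\le-2I'$. Let $A$ and $A'$ be the suprema of the $\nu$-part and the $\pi$-part of $F$, so that $A+A'\le-2I'$, and take $\beta=A+I'$. Point masses on admissible configurations are feasible. Markov's inequality therefore bounds the two errors by $e^{A-\beta}$ and $e^{\beta+A'}$. Hence
$$
\text{for every }I'<I,\text{ some additive test has both errors at most }e^{-I'}. \tag{2}
$$

### 3.2 Theory for Arbitrary Models

We now show that no test does much better than (2). For a type $N$, let
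$$
\kappa(N)=d!\prod_{l=0}^M\frac{(N_l/d)^{N_l}}{N_l!}.
$$
This is the largest probability of a multinomial distribution with at most $(d+1)^M$ outcomes, so $\kappa(N)\ge(d+1)^{-M}$.

**Theorem 3.1.** *In the model of Section 2, for every type class,*
$$
\tfrac14\,\kappa(N)\,e^{-2I}\ \le\ \mathcal R_{h,r}(0,\mathcal A(N))\ \le\ e^{-I},\qquad I=I_{h,r}(0,\mathcal A(N)).
$$

**Proof**: Given in Section B.

Any alternative that depends only on the histogram of sizes is a union of type classes. If its minimax error is $\mathcal R$, a maximum of at most $(d+1)^M$ additive statistics therefore achieves any error bound above $2(d+1)^{3M/2}\sqrt{\mathcal R}$.

The factor $\kappa(N)$ cannot be dropped. Take $h=r=1$, and let each family consist of a fair coin, the constant 0 and the constant 1. Give the changes from the coin to 0 and to 1 the sizes 1 and 2, give all other changes size 0, and let $N=(0,d/2,d/2)$. An equal mixture of these two changes has the law of an unchanged coin, so $I=0$ by Jensen's inequality. Now reject when exactly half of the second observations equal 1 and at least $d/4$ variates show two different values. This test has error $O(d^{-1/2})$, the order of $\kappa(N)$.

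For monotone classes, a slight relaxation removes all dependence on the dimension.

**Theorem 3.2.** *For each $\epsilon\in(0,1)$ there is $C_\epsilon\ge1$, depending only on $\epsilon$, such that in the model of Section 2, for every monotone class and every $k\ge0$,*
$$
\mathcal R_{h,r}\big(k+C_\epsilon\sqrt k,\ \mathcal A_\epsilon(s,\mathcal W)\big)\ \ge\ e^{-C_\epsilon(I+1)},\qquad I=I_{h,r}(k,\mathcal A(s,\mathcal W)).
$$

**Proof**: Given in Section B.

Take $k=0$ and any sequence of window problems, in which $d,h,r,s,\rho$ and the models may all vary. Suppose that some tests are consistent against $s$-sparse changes of total size at least $\rho$. Theorem 3.2 forces $I\to\infty$ for total size $\rho/(1-\epsilon)$, and then (2) supplies consistent additive tests. Since $\epsilon$ is arbitrary, additive tests attain the detection boundary, including its constant whenever a sharp constant exists.

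The proofs of both theorems use no time structure. They apply to any dominated sets $\mathcal P_i$ and $\mathcal Q_i$ that share an unchanged law. Covariates, lags and masking by nearby changes can thus be built into these sets.

### 3.3 Relationship to Penalised Likelihood Tests

Let $D_i$ be twice the log-likelihood ratio for a change at $h$ in variate $i$. Tickle et al. (2021) reject when
$$
\max_{\mathcal S}\Big\{\sum_{i\in\mathcal S}D_i-\mathrm{Pen}(|\mathcal S|)\Big\}>0. \tag{3}
$$
Their penalty turns this into the maximum of two additive statistics, with summands $(D_i-\alpha)_+$ and $D_i$.

Programme (1) has a similar structure. For a type class and $k=0$, linear programming duality gives
$$
2I=\sup_{\lambda\in\mathbb R^{M+1}}\Big\{\sum_l\lambda_lN_l-\sum_iG_i(\lambda)\Big\},
$$
where
$$
G_i(\lambda)=\inf_{\phi_i}\Big[\sup_{P}\log\mathbb E_Pe^{\phi_i}+\sup_{Q\in\mathcal Q_i}\big\{\log\mathbb E_Qe^{-\phi_i}+\lambda_{\Delta_i(Q)}\big\}\Big]
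$$
and $P$ ranges over configurations with no change in $(h-r,h+r)$. Variates of different kinds therefore interact only through the common multipliers $\lambda$.

Suppose, informally, that a variate has one null density $f_0$ and one changed density $f_1$. With $D_i=2\log(f_1/f_0)$, the stationarity condition for (1) reads
$$
2\phi_i=\text{constant}+\log\big(1+e^{(D_i-\alpha_i)/2}\big)
$$
for some $\alpha_i$. This is the mixture score of Xie and Siegmund (2013), a smooth version of SUBSET's soft threshold. In general, however, no choice of penalty in (3) is adequate.

**Proposition 3.3.** *Let each observation be an unknown segment level plus independent standard exponential noise. Take $r=h$, $k=0$ and $0<x\le1$.*

*(a) If every level shifts by $\pm x/h$, then for any penalty the power of (3) exceeds its size by at most $x^2\sqrt d/2+4/d$.*

*(b) Against the alternative that every level shifts by at least $x/h$ in absolute value, some additive test has both errors at most $108/(dx^3)$.*

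**Proof**: Given in Section B.

So when $d^{-1/3}\ll x\ll d^{-1/4}$, every test of the form (3) is asymptotically powerless, while an additive test is consistent.

### 3.4 The Additive Scan for Multiple Changepoints

A procedure will output *claims* $(t,r,k)$, meaning that more than $k$ variates change in $(t-r,t+r)$. For $k=0$ these are intervals of significance in the sense of Fryzlewicz (2024).

Fix $\epsilon\in(0,1)$, an error level $0<\delta\le1/32$, and size levels $0<v_1<\dots<v_M$. The *profile* of a changepoint is $p=(p_0,\dots,p_M)$. Here $p_0$ counts the affected variates, and $p_l$ counts those with size at least $v_l$. Its neighbourhood $\mathcal N(p)$ consists of the changes whose profiles satisfy
$$
p_0'\le(1+\epsilon)p_0,\qquad p_l'\ge(1-\epsilon)p_l\quad(1\le l\le M).
$$

Let $\mathcal G$ contain $0$ and the powers $(1+\epsilon/2)^j$, $j\ge0$, up to the first that is at least $d$. Let $\mathfrak C$ list the pairs $(s,\mathcal W)$ in which $s$ is the integer part of a positive member of $\mathcal G$ and
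$$
\mathcal W=\big\{x\mapsto\mathbf 1\{x\ge v_l\}/g_l\ :\ g_l>0\big\},\qquad g_1\ge\dots\ge g_M\text{ in }\mathcal G .
$$
Monotonicity of $(g_l)$ gives $|\mathfrak C|\le|\mathcal G|\,2^{M+|\mathcal G|}$. Therefore
$$
L:=\log\big(2n^3d\,|\mathfrak C|/\delta\big)=O_\epsilon\big(\log(nd/\delta)+M\big).
$$

**The additive scan.**

1. For all integers $1\le r\le h\le n/2$ and $0\le k<d$, and each non-empty class in $\mathfrak C$ with $I>L$, fix an additive test whose errors are at most $e^{-L}$.
2. Apply each test to every window $(t-h,t+h]$ within the data.
3. Claim $(t,r,k)$ whenever the corresponding test rejects.

Write $C=C_{\epsilon/2}$ and $k^+=k+C\sqrt k$. In particular, $k^+=0$ when $k=0$.

**Theorem 3.4.** *For every configuration in the model of Section 2, the following hold together with probability at least $1-\delta$.*

*(a) Every claim of the additive scan is true.*

*(b) For every changepoint $\tau_j$, with profile $p$, and all $r\le h\le h_j$ and $k<d$, the scan claims $(\tau_j,r,k)$ whenever*
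$$
\mathcal R_{h,r}(k^+,\mathcal N(p))\le e^{-3CL}. \tag{4}
$$

**Proof**: Given in Section B.

Nothing is assumed about the sizes of the other changes. If every $\tau_j$ satisfies (4) with some $r\le h_j/2$, then on this event the largest number of disjoint claimed intervals is exactly $m$.

We next compare the scan with an arbitrary competitor. The competitor may be tuned to a single profile and spacing, and may use unlimited computation.

**Theorem 3.5.** *Fix integers $1\le r\le h\le n/2$ and $0\le k<d$, and a profile $p$ with $p_1\ge1$. Suppose some procedure has the following property for every configuration. With probability at least $1-\delta$ all its claims are true and, for each changepoint $\tau$ in $\mathcal N(p)$ with spacing at least $h$, one of them implies $(\tau,r,k^+)$. Then*
$$
\mathcal R_{h,r}(k^+,\mathcal N(p))\le 8h\delta/n. \tag{5}
$$
*Suppose also that the model is temporally independent, and put*
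$$
q=\Big\lceil\frac{6CL}{\log\{n/(32h\delta)\}}\Big\rceil .
$$
*Then, on the event of Theorem 3.4, the additive scan claims $(\tau_j,qr,k)$ for every changepoint with profile $p$ and $h_j\ge qh$.*

**Proof**: Given in Section B.

If $d\le n^A$, $M\le A\log n$ and $h\delta\le n^{1-\gamma}$ for some $\gamma>0$, then $q$ is bounded in terms of $A$, $\gamma$ and $\epsilon$ alone. The last condition holds for all $h$ when $\delta=1/n$, and for fixed $\delta$ when $h\le n^{1-\gamma}$. Under these conditions the sufficient condition (4) and the necessary condition (5) differ by a constant factor in the exponent, even with serial dependence.

A geometric grid of ratio $1+\epsilon$ covers any polynomial range of sizes with $M=O(\log n)$. If a change has its non-zero sizes in that range, every member of its neighbourhood has at least $(1-\epsilon)/(1+\epsilon)$ times its total size. The comparison thus includes the usual one over classes defined by sparsity and total size.

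## 4 Conclusions

For independent variates, adding one score per variate is a near-optimal design for every dominated model and every mixture of such models. This supports the structure of SUBSET well beyond Gaussian data. The scores should in general be taken from (1), since penalised likelihood can lose a polynomial factor.

Several limitations remain. Our value of $C_\epsilon$ is very large, although the constants of Theorem 3.1 are explicit. Programme (1) is infinite-dimensional in general, and we prove a polynomial running time only in the finite setting of Section C. Dependence between variates is covered only when they form known independent blocks, each treated as one variate.

## References

- Birgé, L. (1984). Sur un théorème de minimax et son application aux tests. *Probab. Math. Statist.* 3.
- Blahut, R. E. (1974). Hypothesis testing and information theory. *IEEE Trans. Inform. Theory* 20.
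- Cho, H. and Fryzlewicz, P. (2015). Multiple-change-point detection for high dimensional time series via sparsified binary segmentation. *J. R. Statist. Soc. B* 77.
- Egorychev, G. P. (1981). The solution of van der Waerden's problem for permanents. *Adv. Math.* 42.
- Enikeeva, F. and Harchaoui, Z. (2019). High-dimensional change-point detection under sparse alternatives. *Ann. Statist.* 47.
- Falikman, D. I. (1981). Proof of the van der Waerden conjecture regarding the permanent of a doubly stochastic matrix. *Math. Notes* 29.
- Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci.* 39.
- Fryzlewicz, P. (2024). Narrowest significance pursuit: inference for multiple change-points in linear models. *J. Amer. Statist. Assoc.* 119.
- Goldenshluger, A., Juditsky, A. and Nemirovski, A. (2015). Hypothesis testing by convex optimization. *Electron. J. Statist.* 9.
- Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.
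- Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56.
- Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
- Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.
- Li, M., Chen, Y., Wang, T. and Yu, Y. (2023). Robust mean change point testing in high-dimensional data with heavy tails. arXiv:2305.18987.
- Linial, N., Samorodnitsky, A. and Wigderson, A. (2000). A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents. *Combinatorica* 20.
- Liu, H., Gao, C. and Samworth, R. J. (2021). Minimax rates in sparse, high-dimensional change point detection. *Ann. Statist.* 49.
- Moen, P. A. J., Glad, I. K. and Tveten, M. (2024). Efficient sparsity adaptive changepoint estimation. *Electron. J. Statist.* 18.
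- Pilliat, E., Carpentier, A. and Verzelen, N. (2023). Optimal multiple change-point detection for high-dimensional data. *Electron. J. Statist.* 17.
- Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
- Sinkhorn, R. (1964). A relationship between arbitrary positive matrices and doubly stochastic matrices. *Ann. Math. Statist.* 35.
- Tickle, S. O., Eckley, I. A. and Fearnhead, P. (2021). A computationally efficient, high-dimensional multiple changepoint procedure with application to global terrorism incidence. *J. R. Statist. Soc. A* 184; arXiv:2011.03599.
- Xie, Y. and Siegmund, D. (2013). Sequential multi-sensor change-point detection. *Ann. Statist.* 41.
- Zhao, P. and Feng, L. (2026). Nonparametric change-point detection and inference for high-dimensional distributions. arXiv:2609.14380.

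---

# Supplementary Material

## A Preliminary Lemmas

We write KL for relative entropy, TV for total variation distance and $H$ for Shannon entropy. The following standard results are used.

- **Minimax theorem** (Fan, 1953). Let $x$ range over a compact convex set and $y$ over a convex set. If $f(x,y)$ is convex and lower semicontinuous in $x$ and concave in $y$, then $\min_x\sup_yf=\sup_y\min_xf$.
- **Gibbs formula.** For bounded $\Phi$, $\log\mathbb E_Pe^\Phi=\sup_R\{\mathbb E_R\Phi-\mathrm{KL}(R\|P)\}$.
- **Van der Waerden bound** (Egorychev, 1981; Falikman, 1981). A doubly stochastic $d\times d$ matrix has permanent at least $d!/d^d$.
- **Matrix scaling** (Sinkhorn, 1964). A positive square matrix can be made doubly stochastic by multiplying its rows and columns by positive numbers.
- **Harris inequality** (Harris, 1960). Increasing events in independent real random variables are positively correlated.

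The first lemma says that, when no scores work well, the two hypotheses can be tilted cheaply so that their marginals almost agree. Such tilting goes back at least to Blahut (1974). Let $I_B\le I$ be the value of (1) with scores restricted to $|\phi_i|\le B$.

**Lemma A.1.** *Let $B>0$ and $J>2I_B$. There are feasible $(\nu,\pi)$, and laws $\widetilde P,\widetilde Q$ attached to their support points, with the following property. Put $U_i=\mathbb E_{\pi_i}\widetilde Q$, $V_i=\mathbb E_{\nu_i}\widetilde P$ and*
$$
K=\sum_i\mathbb E_{\pi_i}\mathrm{KL}(\widetilde Q\|Q),\qquad K'=\sum_i\mathbb E_{\nu_i}\mathrm{KL}(\widetilde P\|P).
$$
*Then*
$$
K+K'+2B\sum_i\mathrm{TV}(U_i,V_i)\le J .
$$

The other two lemmas turn a feasible prior into members of the alternative. The first is an entropy form of the scaling bound for permanents used by Linial et al. (2000).

**Lemma A.2.** *If $\pi$ is feasible for $\mathcal A(N)$, there is a law $\Pi$ supported on $\mathcal A(N)$, with marginals $\pi_i$, such that $\mathrm{KL}(\Pi\|\otimes_i\pi_i)\le\log\{1/\kappa(N)\}$.*

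To *thin at rate $\theta$* is to keep each variate's configuration independently with probability $\theta$, and otherwise replace it by a fixed configuration $P_i^0$ with no change.

**Lemma A.3.** *For each $\epsilon\in(0,1)$ there is $c=c(\epsilon)\in(0,1)$ with the following property. If $\pi$ is feasible for $\mathcal A(s,\mathcal W)$, then a draw from $\otimes_i\pi_i$, thinned at a suitable rate, lies in $\mathcal A_\epsilon(s,\mathcal W)$ with probability at least $c$.*

**Proof of Lemma A.1**: A window has finitely many segmentations, so $\mathcal P_i$ is dominated by a $\sigma$-finite measure $\mu_i$. The scores bounded by $B$ form a convex, weak-* compact subset of $\prod_iL^\infty(\mu_i)$.

By the Gibbs formula, $F$ is convex and weak-* lower semicontinuous in $\phi$. It is affine on the convex set of feasible priors. The minimax theorem therefore gives feasible $(\nu,\pi)$ with
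$$
\min_{|\phi_i|\le B}F(\phi;\nu,\pi)\ge-J .
$$
Let $\phi$ attain this minimum, and set
$$
d\widetilde Q=\frac{e^{-\phi_i}\,dQ}{\mathbb E_Qe^{-\phi_i}},\qquad d\widetilde P=\frac{e^{\phi_i}\,dP}{\mathbb E_Pe^{\phi_i}} .
$$
Direct calculation gives
$$
K+K'+\sum_i\int\phi_i\,d(U_i-V_i)=-F(\phi;\nu,\pi)\le J .
$$
For $|\chi|\le B$, the derivative of $F$ as $\phi_i$ moves towards $\chi$ is $\int(\chi-\phi_i)\,d(V_i-U_i)$. This is non-negative by minimality. Taking $\chi$ to be $B$ times the sign of the density of $U_i-V_i$ yields $\int\phi_i\,d(U_i-V_i)\ge2B\,\mathrm{TV}(U_i,V_i)$. $\square$

**Proof of Lemma A.2**: Let $\pi_{il}=\pi_i(\Delta_i=l)$, so that $\sum_i\pi_{il}=N_l$. Discard sizes with $N_l=0$. Split $d$ columns into blocks of sizes $N_l$, and put $\Gamma_{ij}=\pi_{il}/N_l$ for $j$ in block $l$. The matrix $\Gamma$ is doubly stochastic. The sum of the entropies of its rows is
$$
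H(\Gamma)=\sum_iH(\pi_{i\cdot})+\sum_lN_l\log N_l .
$$

For any real matrix $W$, write $e^{W_{ij}}=a_ib_j\Gamma'_{ij}$ with $\Gamma'$ doubly stochastic, and let $z=\sum_i\log a_i+\sum_j\log b_j$. The van der Waerden bound gives $\log\operatorname{per}(e^{W_{ij}})\ge z+\log(d!/d^d)$. Non-negativity of relative entropy, row by row, gives
$$
\langle W,\Gamma\rangle=z+\sum_{i,j}\Gamma_{ij}\log\Gamma'_{ij}\le z-H(\Gamma).
$$
For a law $\mu$ on permutations, let $\Gamma^\mu_{ij}=\mu\{\sigma(i)=j\}$. By the Gibbs formula,
$$
\max_\mu\{H(\mu)+\langle W,\Gamma^\mu-\Gamma\rangle\}=\log\operatorname{per}(e^{W_{ij}})-\langle W,\Gamma\rangle\ \ge\ H(\Gamma)+\log(d!/d^d).
$$
Take the infimum over $W$ and apply the minimax theorem. The inner infimum is then $-\infty$ unless $\Gamma^\mu=\Gamma$. So some $\mu$ has $\Gamma^\mu=\Gamma$ and $H(\mu)\ge H(\Gamma)+\log(d!/d^d)$.

Draw $\sigma\sim\mu$, and let $\ell_i$ be the block containing $\sigma(i)$. The vector $\ell$ has type $N$ and marginals $\pi_{i\cdot}$. Each value of $\ell$ arises from $\prod_lN_l!$ permutations, so $H(\ell)\ge H(\mu)-\sum_l\log N_l!$. The relative entropy of $\ell$ from the product of its marginals is thus
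$$
\sum_iH(\pi_{i\cdot})-H(\ell)\le\log\frac{d^d}{d!}+\sum_l\log\frac{N_l!}{N_l^{N_l}}=\log\frac1{\kappa(N)} .
$$
Finally, given $\ell$, draw the configurations independently from $\pi_i(\cdot\mid\Delta_i=\ell_i)$. This leaves the relative entropy unchanged. $\square$

**Proof of Lemma A.3**: Put $\eta=\epsilon/4$ and $\lambda_j=\eta(1+\eta)^j$ for $j\ge0$.

*A uniform lower bound on counts.* Let the sizes $\Delta_i$ be independent with finite supports. For $x>0$, write $Z(x)=\#\{i:\Delta_i\ge x\}$ and $\Lambda(x)=\mathbb EZ(x)$. Let $x_j$ be the largest $x>0$ with $\Lambda(x)\ge\lambda_j$, when there is one.

Since $\operatorname{Var}Z(x)\le\Lambda(x)$, Cantelli's inequality gives
$$
\mathbb P\{Z(x_j)\ge(1-\eta)\Lambda(x_j)\}\ge\frac{\eta^2\lambda_j}{1+\eta^2\lambda_j}.
$$
These events are increasing. By the Harris inequality they all hold with probability at least
$$
c_1=\prod_{j\ge0}\frac{\eta^2\lambda_j}{1+\eta^2\lambda_j},
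$$
which is positive because $\sum_j\lambda_j^{-1}<\infty$.

Suppose they all hold. If $\lambda_j\le\Lambda(x)<\lambda_{j+1}$, then $x\le x_j$, so $Z(x)\ge(1-\eta)\lambda_j\ge(1-2\eta)\Lambda(x)$. Including the trivial case $\Lambda(x)<\eta$, we obtain
$$
Z(x)\ge(1-2\eta)\Lambda(x)-\eta\quad\text{for all }x>0. \tag{6}
$$

From now on $\Lambda$ refers to the unthinned prior $\pi$, so $\Lambda\le s$. Let $Z'$ denote counts after thinning, and put $s_0=2/(c_1\eta^2)$.

*The case $s\ge s_0$.* Thin at rate $1-\eta$. By Chebyshev's inequality, more than $s$ variates change with probability at most $1/(\eta^2s)\le c_1/2$. Apply (6) to the thinned prior. With probability at least $c_1/2$, at most $s$ variates change and
$$
Z'(x)\ge(1-3\eta)\Lambda(x)-\eta\quad\text{for all }x>0. \tag{7}
$$

*The case $s<s_0$.* By Markov's inequality, with probability at least $c_1/2$ the unthinned draw satisfies (6) and has at most $2s_0/c_1$ changed variates. Thin at rate $1/2$. With conditional probability at least $2^{-2s_0/c_1}$, the changes kept are exactly the $s$ largest, or all of them if there are fewer. (Ties are broken in a fixed order.) Then $Z'=\min(Z,s)$, and (7) holds because $\Lambda\le s$.

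*Conclusion.* On the finite set of possible sizes, each $w\in\mathcal W$ is a non-negative combination of indicators $\mathbf 1\{\cdot\ge x\}$, $x>0$, with total weight at most 1. So (7) and feasibility show that the thinned draw satisfies
$$
\sum_iw(\Delta_i)\ge(1-3\eta)-\eta=1-\epsilon .
$$
The lemma follows with $c=(c_1/2)\,2^{-2s_0/c_1}$. $\square$

## B Proofs of Main Results

**Proof of Theorem 3.1**: The upper bound is (2). For the lower bound we may assume $I<\infty$. Fix $J>2I$ and $B>0$, and apply Lemmas A.1 and A.2. Define
$$
\bar P=\bigotimes_i\mathbb E_{\nu_i}P,\qquad \bar Q=\mathbb E_\Pi\bigotimes_iQ_i,\qquad U=\mathbb E_\Pi\bigotimes_i\widetilde Q_i .
$$
Since $k=0$, $\bar P$ is a mixture of null laws. Also $\bar Q$ is a mixture of laws in $\mathcal A(N)$. The law $U$ has marginals $U_i$, and convexity and data processing give
$$
\mathrm{KL}(U\|\bar Q)\le K,\qquad \mathrm{KL}(U\|\otimes_iU_i)\le\log(1/\kappa).
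$$

We next correct the marginals. Let $u_i,u_i'$ be densities of $U_i,V_i$. Independently for each $i$, keep $X_i$ with probability $\min\{1,u_i'(X_i)/u_i(X_i)\}$, and otherwise redraw it from the normalised density $(u_i'-u_i)_+$. This maps $U$ to a law $V$ with marginals $V_i$, and maps $\otimes_iU_i$ to $\otimes_iV_i$. Hence
$$
\mathrm{TV}(U,V)\le\sum_i\mathrm{TV}(U_i,V_i)\le\frac J{2B},
$$
and, again by data processing and convexity,
$$
\mathrm{KL}(V\|\bar P)=\mathrm{KL}(V\|\otimes_iV_i)+\sum_i\mathrm{KL}(V_i\|\mathbb E_{\nu_i}P)\le\log(1/\kappa)+K'.
$$

For any bounded statistic $\Phi$ of the whole window, the Gibbs formula now gives
$$
\log\mathbb E_{\bar P}e^\Phi+\log\mathbb E_{\bar Q}e^{-\Phi}\ \ge\ \mathbb E_V\Phi-\mathbb E_U\Phi-K-K'+\log\kappa\ \ge\ -\frac{J\|\Phi\|_\infty}B-J+\log\kappa .
$$
Bound the mixtures by suprema, let $B\to\infty$, and then let $J\downarrow2I$. This yields
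$$
\sup_{\mathcal H(0)}\mathbb Ee^\Phi\ \cdot\ \sup_{\mathcal A(N)}\mathbb Ee^{-\Phi}\ \ge\ \kappa e^{-2I}. \tag{8}
$$

Suppose a test $\psi$ has both errors at most $\zeta\in(0,1)$, and take $\Phi=(\psi-\frac12)\log(1/\zeta)$. By convexity, $e^\Phi\le\psi\zeta^{-1/2}+(1-\psi)\zeta^{1/2}$, and symmetrically for $e^{-\Phi}$. Each factor in (8) is therefore at most $2\sqrt\zeta$, so $4\zeta\ge\kappa e^{-2I}$. $\square$

**Proof of Theorem 3.2**: Let $c$ be as in Lemma A.3 and put $C_\epsilon=8/c$. Write $\mathcal R$ for the minimax error in the statement. We prove that
$$
J>2I_B\ \text{ and }\ B\ge2J/c\quad\Longrightarrow\quad\mathcal R\ge e^{-4(J+1)/c}. \tag{9}
$$
Since $I_B\le I$, letting $J\downarrow2I$ then gives the theorem when $I<\infty$. The case $I=\infty$ is trivial.

Apply Lemma A.1. Draw configurations from $\otimes_i\pi_i$ and thin them at the rate $\theta$ of Lemma A.3. Generate the data of a kept variate from $\widetilde Q$, and those of a replaced variate from $P_i^0$ itself. Let $\mathbb U$ be the joint law of the draws, the thinning and the data. Let $\mathbb Q$ be the same law with $Q$ in place of $\widetilde Q$. Define $\mathbb V$ and $\mathbb P$ likewise from $\nu$, using the same $\theta$ and $P_i^0$. Then
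$$
\mathrm{KL}(\mathbb U\|\mathbb Q)=\theta K\le J,\qquad\mathrm{KL}(\mathbb V\|\mathbb P)=\theta K'\le J .
$$
Under $\mathbb U$ and $\mathbb V$ the data have product laws, with factors $\theta U_i+(1-\theta)P_i^0$ and $\theta V_i+(1-\theta)P_i^0$. Their total variation distance is at most $J/(2B)\le c/4$.

Let $E$ be the event that the alternative configuration lies in $\mathcal A_\epsilon(s,\mathcal W)$, so $\mathbb U(E)\ge c$. Let $E'$ be the event that the null configuration lies in $\mathcal H(k+C_\epsilon\sqrt k)$. Under $\mathbb V$, the number of variates changing in $(h-r,h+r)$ has mean and variance at most $k$. Hence $\mathbb V(E')\ge1-c/4$, by Chebyshev's inequality if $k>0$ and trivially if $k=0$.

For any test $\psi$,
$$
\mathbb E_{\mathbb U}[(1-\psi)\mathbf 1_E]+\mathbb E_{\mathbb V}[\psi\mathbf 1_{E'}]\ \ge\ c-\mathbb E_{\mathbb U}\psi+\mathbb E_{\mathbb V}\psi-\frac c4\ \ge\ \frac c2 .
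$$
So one of the two terms on the left is at least $c/4$.

Suppose it is the first, and put $Y=(1-\psi)\mathbf 1_E$. Data processing to a Bernoulli variable with success probability $Y$ gives
$$
J\ge\mathrm{KL}(\mathbb U\|\mathbb Q)\ge\mathbb E_{\mathbb U}Y\,\log(1/\mathbb E_{\mathbb Q}Y)-\log2 .
$$
Thus $\mathbb E_{\mathbb Q}Y\ge e^{-4(J+1)/c}$. But $\mathbb E_{\mathbb Q}Y$ is at most the largest type II error of $\psi$ over $\mathcal A_\epsilon(s,\mathcal W)$. If it is the second term, the same argument with $\mathbb V$ and $\mathbb P$ bounds the largest type I error. This proves (9). $\square$

**Proof of Proposition 3.3**: The maximum likelihood estimate of a level is the segment minimum. So $D_i/2$ is $h$ times the absolute difference between the minima of the two halves. Under a shift of $\pm x'/h$ it is distributed as $|x'+\xi|$, where $\xi$ is standard Laplace. Under no change it is standard exponential.

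(a) For all real $z$ we have $\mathbb P(\xi>z)\le e^{-z}/2$. Hence, for $z\ge0$,
$$
\mathbb P(|x+\xi|>z)\le e^{-z}\cosh x\le e^{-z+x^2/2}.
$$
We can therefore couple the data with independent standard exponentials $E_i$ so that $D_i/2\le E_i+x^2/2$.

Let $T_j$ be the sum of the $j$ largest $E_i$. With probability at least $1-4/d$ the mean of the $E_i$ is at least $1/2$, and then $T_j\ge j/2$ for all $j$. On this event, the $j$ largest values of $D_i/2$ sum to at most $(1+x^2)T_j$, for every $j$.

Test (3) is increasing in these sums. Its power is thus at most $4/d$ plus its rejection probability when the $D_i/2$ are independent exponentials of mean $1+x^2$. The relative entropy of that law from the null law is
$$
d\{x^2-\log(1+x^2)\}\le dx^4/2 .
$$
Pinsker's inequality completes the proof.

(b) Under no change, $\mathbb P(D_i\le x)=a:=1-e^{-x/2}\ge x/3$. For $x'\ge x$, this probability is
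$$
e^{-x'}\sinh(x/2)\le ae^{-x/2}=a-a^2 .
$$
Reject when $\sum_i\mathbf 1\{D_i\le x\}<d(a-a^2/2)$. This test is additive. The sum has variance at most $da$ under both hypotheses, so Chebyshev's inequality bounds both errors by $4/(da^3)\le108/(dx^3)$. $\square$

**Proof of Theorem 3.4**: At most $n^3d|\mathfrak C|$ tests are applied. If a claim $(t,r,k)$ is false, then by stationarity every window used for it has a law in $\mathcal H(k)$. So (a) fails with probability at most $\delta/2$.

For (b), put $\eta=\epsilon/2$. Round each $p_l$, $l\ge1$, down to $g_l\in\mathcal G$. Round $p_0$ up to $\mathcal G$, and let $s$ be the integer part. The resulting class $\mathcal A(s,\mathcal W)$ contains the window $(\tau_j-h,\tau_j+h]$, because $h\le h_j$.

Moreover $s\le(1+\eta)p_0$ and $(1-\eta)g_l\ge(1-\epsilon)p_l$. Hence $\mathcal A_\eta(s,\mathcal W)\subseteq\mathcal N(p)$. Theorem 3.2 and (4) give $I+1\ge3L$, and so $I>L$ since $L\ge1$.

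The scan therefore contains a test for this class, and that test fails to reject at $\tau_j$ with probability at most $e^{-L}$. A union bound over the at most $n^3d$ choices of $(j,h,r,k)$ costs a further $\delta/2$ at most. $\square$

**Proof of Theorem 3.5**: Write $\mathcal R$ for the left side of (5). Tests form a weak-* compact convex set. By the minimax theorem, $\mathcal R$ is the supremum of the Bayes errors of finitely supported priors on the disjoint union of the two hypotheses. Fix such a prior, with Bayes error $b$.

Lay out $T=\lfloor n/(2h)\rfloor\ge n/(4h)$ consecutive windows, starting a new segment of every variate at each boundary. Draw the configurations of the windows independently from the prior, and fill any remaining times with a fixed law. The centre of a window drawn from the alternative is a changepoint, since $p_1\ge1$. It lies in $\mathcal N(p)$ and has spacing at least $h$.

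Classify a window with centre $t$ as alternative if the competitor makes a claim implying $(t,r,k^+)$. By assumption, all $T$ classifications are correct with probability at least $1-\delta$. The posterior factorises over windows, so no rule achieves this with probability above $(1-b)^T$. Hence
$$
b\le-\frac{\log(1-\delta)}T\le\frac{8h\delta}n,
$$
which proves (5).

Now assume temporal independence. Split a window of length $2qh$ into its $q$ residue classes modulo $q$. These are independent windows of length $2h$. A single change at $qh$ becomes the same change at $h$ in each of them. A variate with no change in $(qh-qr,qh+qr)$ has no change in $(h-r,h+r)$ in any of them.

A majority vote over the $q$ subwindows errs only if at least $q/2$ of the votes err. Therefore
$$
\mathcal R_{qh,qr}(k^+,\mathcal N(p))\le2^q\mathcal R^{q/2}\le(32h\delta/n)^{q/2}\le e^{-3CL},
$$
and Theorem 3.4(b) applies with $(qh,qr)$. $\square$

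## C Computational Discussion

Suppose the model is temporally independent, and each $\mathcal F_i$ is a finite list of distributions on at most $S$ symbols. Restrict the scan to $r=h$ and $k=0$. For fixed $S$ and $\epsilon$, a scan satisfying the corresponding cases of Theorems 3.4 and 3.5 can be constructed and run in a polynomial number of arithmetic operations. The polynomial is in $n$, $d$, $2^M$, $\log(1/\delta)$ and the sizes of the lists. There are three steps.

First, small scores suffice. Apply (9), with $\epsilon/2$ in place of $\epsilon$, to $J=4L$ and $B=CL$. If $I_B<2L$, the minimax error is at least $e^{-C(4L+1)/2}>e^{-3CL}$. So (4) implies $I_B\ge2L$ for the class used in the proof of Theorem 3.4.

Second, averaging a score over permutations within each half of the window cannot increase $F$, by convexity. Each score may therefore be taken to depend only on the two vectors of symbol counts. This leaves at most $d(h+1)^{2S}$ variables, each in $[-B,B]$.

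Third, the convex objective $\sup_{\nu,\pi}F$ and a subgradient are obtained from a linear programme of polynomial size. The subgradient has blocks $V_i-U_i$, in the notation of Lemma A.1, so its Euclidean norm is at most $2\sqrt d$. Projected subgradient descent comes within 1 of the minimum in $O\{B^2d^2(h+1)^{2S}\}$ steps.

We retain the computed scores whenever their objective value is at most $-2L$. Every retained test then has both errors at most $e^{-L}$. Under (4) the computed value is at most $-4L+1$, so every test needed in Theorem 3.4(b) is retained.
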